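# The Memory Effect in Anderson Acceleration: An Eigenvalue Bound with Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic speed of a linear fixed-point iteration $x_{k+1}=Mx_k+b$ is determined by the eigenvalues of $M$. For Anderson acceleration with window size $m$, denoted AA($m$), the known bounds for nonnormal $M$ involve norms or the numerical range instead. We determine how far the eigenvalues control AA($m$). If the symmetric part of $I-M$ is definite, then the root-linear convergence factor of AA($m$) is at most $C|\lambda_{m+1}|^{1/(m+1)}$. Here $\lambda_{m+1}$ is the $(m+1)$st largest eigenvalue of $M$ in modulus, and the explicit constant $C$ does not depend on $m$, on the dimension, or on the conditioning of the eigenvectors. We then show that the exponent $1/(m+1)$ cannot be improved for any $m$, even if $|\lambda_{m+1}|$ is replaced by the spectral radius and $\|M\|$ is as small as we like. Thus, on contractions with small spectral radius, AA($m$) can need almost $m+1$ times as many iterations per digit as the unaccelerated method, and this is the worst possible loss. For almost every nilpotent problem of large dimension, finite convergence is delayed by the same factor. We also show that restarted GMRES admits no eigenvalue bound of this kind.

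## 1. Introduction

This paper concerns the iteration

$$
x_{k+1}=q(x_k)+\sum_{i=1}^{\min(k,m)}\beta_i^{(k)}\big(q(x_k)-q(x_{k-i})\big),\qquad k=0,1,2,\ldots, \tag{1.1}
$$

introduced by Anderson [1] to speed up the fixed-point (FP) iteration $x_{k+1}=q(x_k)$ in $\mathbb R^n$. With residuals $r_k=x_k-q(x_k)$, the coefficients $\beta_i^{(k)}$ minimize

$$
\Big\|r_k+\sum_{i=1}^{\min(k,m)}\beta_i^{(k)}(r_k-r_{k-i})\Big\|, \tag{1.2}
$$

where $\|\cdot\|$ is the 2-norm. We call (1.1)–(1.2) AA($m$) and take $m\ge1$. No damping, regularization or restarting is used. Unless stated otherwise, the method starts from a single initial guess $x_0$.

### 1.1. AA($m$) in the linear case

Let $q(x)=Mx+b$, with $A=I-M$ nonsingular. The window at step $k$ is $I_k=\{\max(0,k-m),\ldots,k\}$. The optimal vector in (1.2) has the form

$$
s_k=\sum_{i\in I_k}\alpha_{k,i}\,r_i,\qquad \sum_{i\in I_k}\alpha_{k,i}=1,
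$$

with $\alpha_{k,k-i}=-\beta_i^{(k)}$ for $i\geq 1$. It is the shortest vector in the affine hull of the stored residuals. Hence the iteration is characterized by

$$
s_k^Tr_i=\|s_k\|^2\quad(i\in I_k),\qquad r_{k+1}=Ms_k; \tag{1.3}
$$

see [4, 8]. The vectors $s_k$ and $r_k$ are unique even when the weights are not. If $s_k=0$, then all later residuals vanish. The worst-case root-linear convergence factor is

$$
\rho_{AA(m)}(M)=\sup_{r_0}\ \limsup_{k\to\infty}\|r_k\|^{1/k}.
$$

For the FP iteration, the corresponding quantity is the spectral radius $\rho(M)$.

De Sterck, He and Krzysik [4] wrote $r_k=p_k(M)r_0$, where

$$
p_0=1,\qquad g_k=\sum_{i\in I_k}\alpha_{k,i}\,p_i,\qquad p_{k+1}(\lambda)=\lambda\, g_k(\lambda). \tag{1.4}
$$

They observed a *memory effect*, which follows from (1.4) by induction:

$$
\lambda^{\lceil k/(m+1)\rceil}\ \text{ divides }\ p_k(\lambda). \tag{1.5}
$$

By itself, (1.5) gives no convergence rate. The remaining factor of $p_k$ is chosen adaptively, and it could be very large or very small at the eigenvalues.

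### 1.2. AA($m$) convergence

With an unlimited window, AA is essentially equivalent to GMRES [16]. For finite $m$, Toth and Kelley [14] proved $\rho_{AA(m)}(M)\le\|M\|$ for contractions, and per-step refinements were given in [7, 12]. The experiments in [3, 4] indicate that $\rho_{AA(1)}(M)<\rho(M)$ for certain nonnormal matrices. Those papers leave open how the two quantities are related.

Garner, Lerman and Zhang [8] established an improvement over $\rho(M)$ for symmetric $M$, apart from one exceptional case with $m=1$. Restarted AA(1) for symmetric and skew-symmetric $M$ is analyzed in [10], and global convergence for nonlinear maps in [13].

The closest work to ours is by Lerman and Zhang [11]. They characterize the contractions with $\rho_{AA(m)}(M)<\|M\|$. They also prove that $\rho_{AA(m)}(M)$ is at most the numerical radius of $M$ [11, Theorem 5.1], and that AA(1) can have a factor larger than $\rho(M)$ [11, Theorem 5.3]. The numerical radius is at least $\|M\|/2$, however small the eigenvalues are. This raises two questions. Do small eigenvalues force AA($m$) to converge quickly? And how much slower than the FP iteration can it be?

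### 1.3. Main result

Order the eigenvalues of $M$, with multiplicity, so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and put $\lambda_j=0$ for $j>n$. Define

$$
\nu=\min_{v\in\mathbb R^n,\ \|v\|=1}|v^TAv|,\qquad \mu=\max(1,\|M\|),\qquad K=\mu\Big(1+\frac{2\mu}{\nu}\Big). \tag{1.6}
$$

The condition $\nu>0$ says that $A+A^T$ is definite, a classical assumption for truncated Krylov methods [5]. It allows $\|M\|>1$. For a contraction we have $\nu\ge1-\|M\|$, and so $2K\le6/(1-\|M\|)$.

**Theorem 1.1.** *Let $m\ge1$.*

1. *If $\nu>0$, then*
$$
\rho_{AA(m)}(M)\le 2K\,|\lambda_{m+1}|^{1/(m+1)}\le 2K\,\rho(M)^{1/(m+1)}.
$$
2. *Let $0<c<1$ and $\theta>1/(m+1)$. There is a dimension $N$ such that, for every sufficiently small $\varrho>0$, some $M\in\mathbb R^{N\times N}$ satisfies*
$$
\|M\|<c,\qquad 0<\rho(M)\le\varrho,\qquad \rho_{AA(m)}(M)\ge\varrho^{\theta}.
$$

*Consequently, for every $0<c<1$, with the supremum taken over matrices of all sizes,*

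$$
\lim_{\varrho\downarrow0}\ \frac{\log\,\sup\{\rho_{AA(m)}(M):\ \|M\|\le c,\ \rho(M)\le\varrho\}}{\log\varrho}=\frac1{m+1}. \tag{1.7}
$$

The number of iterations per digit is inversely proportional to the logarithm of the convergence factor. So (1.7) says that, as the spectral radius tends to zero, the worst-case cost of AA($m$) is exactly $m+1$ times that of the FP iteration. At the level of exponents, AA($m$) always retains the damping guaranteed by (1.5), and it may retain nothing more.

Section 2 proves part 1 and Section 3 proves part 2. Section 4 gives two examples, one on restarted GMRES and one on the condition $\nu>0$. Section 5 concludes.

## 2. An eigenvalue bound for AA($m$)

To use (1.5) we must control the weights. Bounded weights, or sufficient independence of the stored residuals, are commonly imposed as assumptions [12, 14]. For linear problems with $\nu>0$, both follow from the orthogonality relations of the preceding steps.

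### 2.1. Bounds on the acceleration coefficients

**Proposition 2.1.** *Assume that $\nu>0$ and $s_k\ne0$. If $v=\sum_{i\in I_k}\gamma_ir_i$ with $\gamma_i\in\mathbb C$, then*

$$
|\gamma_i|\,\|s_k\|\le K^{k-i+1}\|v\|,\qquad i\in I_k. \tag{2.1}
$$

*In particular, $|\alpha_{k,i}|\le K^{k-i+1}$. Moreover, each of the families $\{r_i\}_{i\in I_k}$ and $\{s_i\}_{i\in I_k}$ is linearly independent.*

*Proof.* We have $\|s_j\|\le\|r_j\|\le\mu\|s_{j-1}\|$. Thus $s_i\ne0$ for $i\le k$, and we may put $u_i=s_i/\|s_i\|^2$. For $i,j\in I_k$, (1.3) gives

$$
u_i^Tr_j=1\ \ (j\le i),\qquad |1-u_i^Tr_{i+1}|=\frac{|s_i^TAs_i|}{\|s_i\|^2}\ge\nu,\qquad |u_i^Tr_j|\le\mu^{j-i}\ \ (j>i). \tag{2.2}
$$

Therefore $u_k^Tv=\sum_j\gamma_j$, and

$$
(u_k-u_i)^Tv=\sum_{j=i+1}^k\gamma_j\,(1-u_i^Tr_j),\qquad i\in I_k. \tag{2.3}
$$

Let $\tau\ge0$ be any number such that $|u_i^Tv|\le\mu^{k-i}\tau$ for all $i\in I_k$. Define

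$$
S_i=\mu^{k-i}\tau+\sum_{j=i+1}^k\mu^{j-i}|\gamma_j|,\qquad i\in I_k.
$$

For $i<k$, isolating the term $j=i+1$ in (2.3) gives $\nu|\gamma_{i+1}|\le2\mu S_{i+1}$. Hence

$$
S_i=\mu\,(S_{i+1}+|\gamma_{i+1}|)\le KS_{i+1}.
$$

Since $S_k=\tau$, we obtain $S_i\le K^{k-i}\tau$.

Let $i_0=\min I_k$. For $i>i_0$ we have $|\gamma_i|\le S_{i-1}$. Also, $\gamma_{i_0}=u_k^Tv-\sum_{j>i_0}\gamma_j$ gives $|\gamma_{i_0}|\le S_{i_0}$. In both cases $|\gamma_i|\le K^{k-i+1}\tau$.

The choice $\tau=\|v\|/\|s_k\|$ is allowed and proves (2.1). Taking $v=s_k$ bounds the weights. Finally, if $u_i^Tv=0$ for all $i\in I_k$, then $\tau=0$ is allowed and $\gamma=0$. So the matrix $[u_i^Tr_j]_{i,j\in I_k}$ is nonsingular, which proves both independence claims. ∎

**Remark 2.2.** It was asked in [4] whether $r_k=r_{k-1}\neq0$ can occur for $k>2$. By (2.2), this never happens when $\nu>0$, for any window size.

### 2.2. Convergence bounds for AA($m$) residuals

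**Proposition 2.3.** *Assume that $\nu>0$. For every matrix $Q\in\mathbb C^{n\times n}$ and every $k\ge0$,*

$$
\|Qr_k\|\le(2K)^k\max_{k/(m+1)\le j\le k}\|QM^jr_0\|. \tag{2.4}
$$

*Proof.* We may assume $r_k\ne0$, so that $s_l\ne0$ for $l<k$. Let $|p|_1$ be the sum of the absolute values of the coefficients of $p$. By (1.4), Proposition 2.1 and induction,

$$
|p_l|_1\le\sum_{i<l}K^{l-i}(2K)^i\le(2K)^l,\qquad 1\le l\le k.
$$

By (1.5), only powers $\lambda^j$ with $k/(m+1)\le j\le k$ occur in $p_k$. ∎

*Proof of Theorem 1.1, part 1.* Since $\rho_{AA(m)}(M)\le\|M\|\le K$, we may assume $|\lambda_{m+1}|<1$. We may also assume $s_k\ne0$ for all $k$. Proposition 2.1 then forces $n>m$.

Take a Schur decomposition of $M$ with $\lambda_1,\ldots,\lambda_m$ listed first. Let $Q$ be the orthogonal projector onto the span of the last $n-m$ Schur vectors. If $|\lambda_{m+1}|<\xi<1$, then $\|QM^j\|\le C_\xi\,\xi^j$ for all $j$. So (2.4) gives

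$$
\|Qr_k\|\le C_\xi\big(2K\xi^{1/(m+1)}\big)^k\|r_0\|. \tag{2.5}
$$

For $k\ge m$, the $m+1$ vectors $(I-Q)r_i$, $i\in I_k$, lie in a space of dimension $m$. Choose $\gamma_i$ with $\max_i|\gamma_i|=1$ and $(I-Q)\sum_i\gamma_ir_i=0$. Then (2.1) yields

$$
\|r_{k+1}\|\le\mu\|s_k\|\le\mu K^{m+1}\sum_{i\in I_k}\|Qr_i\|.
$$

Insert (2.5), take $k$th roots, and let $k\to\infty$ and then $\xi\downarrow|\lambda_{m+1}|$. ∎

This is a windowed counterpart of the GMRES bounds for a cluster of eigenvalues with outliers [2]. The constant $C_\xi$ measures nonnormality and may be huge. It is paid only once in (2.5), so it does not affect the convergence factor.

**Remark 2.4.** Propositions 2.1 and 2.3 hold, with the same proofs, for bounded operators on a real Hilbert space, with $\nu$ defined as an infimum. Hence AA($m$) converges root-superlinearly whenever $\nu>0$ and $\rho(M)=0$. This covers contractive Volterra integral operators with bounded kernels on $L^2(0,1)$, already for $m=1$.

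**Remark 2.5.** Part 1 of Theorem 1.1 also holds when AA($m$) starts from an arbitrary window $x_0,\ldots,x_m$, as considered in [4]. Proposition 2.1 then applies for $k\ge2m$. Expanding $r_k$ in terms of $r_m,\ldots,r_{2m}$ changes only the constant factor in (2.5).

## 3. Sharpness of the exponent

The idea for part 2 is as follows. If $M^N=0$, the FP iteration terminates within $N$ steps. We find such a matrix for which AA($m$) needs $P\approx(m+1)N$ steps. We then perturb it so that $r_P=\eta r_0$ and the run repeats forever. The perturbed eigenvalues have size about $\eta^{1/N}$, while the convergence factor of the run is $\eta^{1/P}$.

We fix the residual polynomials first and choose the inner product afterwards. This is in the spirit of the constructions of prescribed GMRES convergence curves in [9, 15]. The additional difficulty here is that one period contains almost $m+1$ times as many residuals as there are dimensions. The residuals therefore cannot be chosen independently, and $M$ must also be a contraction.

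### 3.1. Prescribing the AA($m$) polynomials

Fix $0<c<1$. For a monic real polynomial $\chi$, let $X_\chi=\mathbb R[\lambda]/(\chi)$. We write $X_N$ when $\chi=\lambda^N$. A *form* means a real symmetric bilinear form, not necessarily definite.

Suppose that $B$ is a positive definite form on $X_\chi$. In a $B$-orthonormal basis, multiplication by $\lambda$ is a real matrix $M$ with characteristic polynomial $\chi$. The polynomial $1$ is a vector $r_0$, and $f$ corresponds to $f(M)r_0$. The *run of $B$* is the AA($m$) sequence for this pair $(M,r_0)$. We call $B$ *admissible* if it is positive definite and $\|M\|<c$.

On $X_N$, admissibility is equivalent to positive definiteness of

$$
D_B(u,v)=c^2B(u,v)-B(\lambda u,\lambda v),
$$

because $B(u,v)=\sum_{j<N}c^{-2j-2}D_B(\lambda^ju,\lambda^jv)$. Admissible forms make up an open set. It is nonempty, since it contains the diagonal form with $B(\lambda^j,\lambda^j)=(c/2)^{2j}$.

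**Definition 3.1.** A *schedule* of length $P$ is a list of real weights $\alpha_{k,i}$, for $0\le k<P$ and $i\in I_k$, with $\sum_i\alpha_{k,i}=1$ and $\alpha_{k,k}\ne0$. It defines polynomials $p_k$ and $g_k$ by (1.4), and $\deg p_k=k$. A form $B$ *realizes* the schedule if

$$
B(g_k,\,p_i-p_j)=0\qquad(i,j\in I_k,\ \ 0\le k<P). \tag{3.1}
$$

By (1.3), if a positive definite form realizes a schedule, then the first residuals of its run are $p_0,\ldots,p_P$. Conditions (3.1) involve only the *band entries*

$$
B(p_i,p_j),\qquad 0\le i\le j\le\min(i+m,P-1).
$$

We call those with a given $i$ *row $i$*. To repeat a schedule we will also need the *corner entries*

$$
B(p_i,p_{P-j}),\qquad 0\le i<m,\quad 1\le j\le m.
$$

Let $\mathcal S$ have length $t$. The concatenation $\mathcal S\mathcal S'$ follows $\mathcal S$ and then follows $\mathcal S'$ with indices shifted by $t$, giving weight zero to all indices below $t$. Its polynomials satisfy $p_{t+k}=p_tp'_k$. Let $\mathcal F$ be the schedule of length one, which is a single FP step.

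Given $\mathcal S$, write $p_t=\lambda^dh$ with $h(0)\ne0$, so that $1\le d\le t$. We will use the schedules

$$
\mathcal S^L\mathcal F^J,\qquad J=(t+m)^2,\qquad P=Lt+J,\qquad N=Ld+J, \tag{3.2}
$$

where $L\ge0$. Such a schedule has length $P$ and final polynomial $p_P=\lambda^Nh^L$.

**Lemma 3.2.** *For the schedule (3.2), there is a form on $X_N$ with any prescribed band and corner entries.*

*Proof.* For linear functionals $\phi,\psi$ on $X_N$, put

$$
(\phi\odot\psi)(u,v)=\phi(u)\psi(v)+\psi(u)\phi(v).
$$

*Row corrections.* Suppose that, for some $k_1>i$,

$$
\phi(p_j)=0\ \ (j\ge k_1),\qquad \psi(p_i)=1,\qquad \psi(p_j)=0\ \ (i<j<k_1+m). \tag{3.3}
$$

Adding $\phi\odot\psi$ to a form changes row $i$ by $2\phi(p_i),\phi(p_{i+1}),\ldots,\phi(p_{i+m})$. It changes no later row. Indeed, if $j,l>i$, $|j-l|\le m$ and $\psi(p_j)\ne0$, then $l\ge k_1$ and $\phi(p_l)=0$. So row $i$ can be set at will, provided the values $\phi(p_i),\ldots,\phi(p_{i+m})$ can be chosen freely subject to (3.3).

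*Band entries.* The polynomials $p_{Lt},\ldots,p_{P-1}$ vanish at zero to the distinct orders $Ld,\ldots,N-1$. They are thus independent in $X_N$, and all rows $i\ge Lt$ can be prescribed.

We treat the remaining rows in decreasing order. Let $at\le i<(a+1)t$ with $a<L$. We use two facts.

- For $l\le J$, the polynomials $p_{at},\ldots,p_{at+l-1}$ equal $p_t^a$ times polynomials of degrees $0,\ldots,l-1$. They are therefore independent modulo $\lambda^{ad+l}$, and hence in $X_N$.
- If $j\ge(a+l)t$, then $\lambda^{ad+l}$ divides $p_j$. This is because each copy of $\mathcal S$ or $\mathcal F$ contributes at least one factor $\lambda$.

By the first fact with $l=t+m$, we can choose $\phi$ with arbitrary values on $p_i,\ldots,p_{i+m}$ and vanishing on the multiples of $\lambda^{ad+t+m}$. By the second fact, $\phi(p_j)=0$ for $j\ge k_1:=(a+t+m)t$. The first fact with $l=(t+m)t+m\le J$ provides $\psi$ as in (3.3).

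*Corner corrections.* Choose $\phi$ with arbitrary values on $p_0,\ldots,p_{m-1}$ and vanishing on the multiples of $\lambda^m$. Choose $\psi$ with arbitrary values on $p_{P-m},\ldots,p_{P-1}$, which form a basis of $\lambda^{N-m}X_N$, and vanishing on $1,\lambda,\ldots,\lambda^{N-m-1}$.

Then $\phi(p_j)=0$ for $j\ge mt$, and $\psi(p_j)=0$ for $j<N-m$. Since $N\ge J\ge mt+2m$, all band entries of $\phi\odot\psi$ vanish. Its corner entries are $\phi(p_i)\psi(p_{P-j})$. Sums of such forms give any corner entries. ∎

### 3.2. Finite convergence for nilpotent matrices

The forms given by Lemma 3.2 may be indefinite. They still suffice to determine the generic behavior, because the weights depend rationally on the form.

**Theorem 3.3.** *Let $n\ge(2m+1)^2$. For all positive definite forms on $X_n$ outside the zero set of a nonzero polynomial, the run satisfies*

$$
r_k\ne0\qquad\text{for all }\ k<(m+1)n-m(2m+1)^2.
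$$

*Proof.* Let $\mathcal S$ consist of $m$ FP steps followed by the step $g_m=(p_0+p_m)/2$. Then $t=m+1$, $p_t=\lambda(1+\lambda^m)/2$ and $d=1$. In (3.2) we have $J=(2m+1)^2$. Taking $L=n-J$ gives $N=n$ and $P=(m+1)n-mJ$.

We first construct independent vectors $v_0,\ldots,v_{P-1}\in\mathbb R^P$ for which the weights of this schedule are the least-squares weights. Take any $v_0\ne0$. Given $v_0,\ldots,v_{k-1}$, let $f\ne0$ be the shortest vector in the affine hull of $\{v_i:i\in I_k,\ i<k\}$. Choose $e$ orthogonal to all previous vectors, with $\|e\|=\|f\|$, and define $v_k$ by

$$
\sum_{i\in I_k}\alpha_{k,i}v_i=s:=\tfrac12(f+e).
$$

Then $v_k$ is independent of its predecessors. For $i\in I_k$ with $i<k$, we have $s^Tv_i=\|f\|^2/2=\|s\|^2$. The weights sum to one and $\alpha_{k,k}\ne0$, so $s^Tv_k=\|s\|^2$ as well.

By Lemma 3.2, some form $B_0$ on $X_n$ has band entries $v_i^Tv_j$. The normal equations of (1.2) make sense for any form. For $B_0$ they are nonsingular at each step $1\le k<P$, and their solutions are the weights of our schedule.

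By induction on $k$ and Cramer's rule, the weights and residuals are rational functions of the form, regular at $B_0$. The determinants of the normal equations are nonzero at $B_0$. So is the residual $p_{P-1}=\lambda^{n-1}h^L$. All these quantities are therefore defined and nonzero outside the zero set of a nonzero polynomial. For a positive definite form outside this set, $r_{P-1}\ne0$, and hence all earlier residuals are nonzero. ∎

In matrix terms, let $Z$ be the $n\times n$ lower shift matrix, and let $M=SZS^{-1}$ and $r_0=Se_1$. The FP iteration terminates in $n$ steps. For almost every $S$, AA($m$) takes $(m+1)n-O_m(1)$ steps. The upper estimate comes from (1.5).

### 3.3. Concatenating runs

We next construct a slow run of an admissible form that has the structure (3.2). Lemma 3.2 will then allow us to perturb it.

We use the following observation. Let $E$ be admissible on $X_l$, and regard it as a form on $X_N$, $N>l$, by reduction modulo $\lambda^l$. Let $\widetilde B$ be a form on $X_N$ such that $D_{\widetilde B}$ is positive definite on $V=\lambda^lX_N$. Then

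$$
E+\delta\widetilde B\ \text{ is admissible for all sufficiently small }\delta>0. \tag{3.4}
$$

Indeed, $D_E$ is positive semidefinite with kernel $V$, so the Schur complement of $D_E+\delta D_{\widetilde B}$ on $V$ is $\delta D_{\widetilde B}|_V+O(\delta^2)$.

**Proposition 3.4.** *Let $B_1$ be admissible on $X_n$. Let $T$ be the first index with $s_T=0$ in its run, and suppose that $T>m$. Then the weights of steps $0,\ldots,T$ form a schedule $\mathcal S$ with*

$$
t=T+1,\qquad d=n+1.
$$

*For every $L\ge1$, the schedule (3.2) is realized by an admissible form on $X_N$ whose corner entries vanish.*

*Proof.* The index $T$ exists by (1.5). Proposition 2.1 applies to the run of $B_1$ at every step $k<T$.

*Step 1: the schedule $\mathcal S$.* Suppose that $\alpha_{k,k}=0$ for some $1\le k\le T$. Then $s_k$ lies in the affine hull used at step $k-1$, so $\|s_k\|\ge\|s_{k-1}\|$. This contradicts $\|s_k\|\le\|r_k\|<\|s_{k-1}\|$. Hence the weights form a schedule.

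Since $T>m$, (1.4) gives

$$
g_T=\lambda\sum_{i\in I_T}\alpha_{T,i}\,g_{i-1}.
$$

The sum is nonzero in $X_n$, because $\{s_i\}_{i\in I_{T-1}}$ is independent. On the other hand, $g_T=0$ in $X_n$. So $g_T$ vanishes at zero to order exactly $n$, and $p_{T+1}=\lambda g_T$ gives $d=n+1$.

*Step 2: prepending an FP step.* Suppose that an admissible form $B'$ on $X_l$ realizes a schedule $\mathcal S'$. We claim that an admissible form on $X_{l+1}$ realizes $\mathcal F\mathcal S'$.

Define the linear map $\Pi:X_{l+1}\to X_l$ by $\Pi1=1$ and $\Pi(\lambda f)=f$. Set

$$
B(u,v)=u(0)v(0)+\delta B'(\Pi u,\Pi v).
$$

This is admissible for small $\delta>0$ by (3.4). The polynomials of $\mathcal F\mathcal S'$ satisfy $g_{k+1}=\lambda g_k'$ and $\Pi p_i=p'_{\max(i-1,0)}$. Moreover, $i\in I_{k+1}$ implies $\max(i-1,0)\in I_k$. Thus (3.1) for $B$ follows from (3.1) for $B'$.

Any positive form on $X_1$ is admissible and realizes $\mathcal F$. So an admissible form on $X_J$ realizes $\mathcal F^J$. This starts an induction on $L$.

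*Step 3: prepending $\mathcal S$.* Let $L\ge1$, and suppose that an admissible form on $X_{N-n-1}$ realizes $\mathcal S'=\mathcal S^{L-1}\mathcal F^J$. From now on, $p_k$ and $g_k$ are the polynomials of $\mathcal S\mathcal S'$, and $V=\lambda^nX_N$.

By Step 2, an admissible form on $X_{N-n}$ realizes $\mathcal F\mathcal S'$. By Step 1, the map $f\mapsto g_Tf$ is an isomorphism $X_{N-n}\to V$ commuting with multiplication by $\lambda$. It transports this form to a form $B_V$ on $V$ with $D_{B_V}$ positive definite. It sends the residual polynomials of $\mathcal F\mathcal S'$ to $g_T,p_{T+1},p_{T+2},\ldots$.

Put $\widehat p_i=g_T$ for $i\le T$, and $\widehat p_i=p_i$ for $i>T$. Any form on $X_N$ with band entries

$$
B_V(\widehat p_i,\widehat p_j) \tag{3.5}
$$

realizes $\mathcal S\mathcal S'$. For $k\le T$, this holds because all $\widehat p_i$ with $i\in I_k$ are equal. For $k>T$, the weights on indices $i\le T$ vanish, and (3.1) becomes the condition at step $k-T$ of $\mathcal F\mathcal S'$.

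We now extend $B_V$ to a form with the band entries (3.5). By Proposition 2.1, $p_{T-m},\ldots,p_{T-1}$ are independent modulo $V$. So there is a linear projection $\Pi$ of $X_N$ onto $V$ that maps each of them to $g_T$. Applying $\Pi$ to $g_T=\sum_i\alpha_{T,i}p_i$ and using $\alpha_{T,T}\ne0$ shows that $\Pi p_T=g_T$ too. Hence $B_V(\Pi\cdot,\Pi\cdot)$ extends $B_V$ and has the entries (3.5) in all rows $i\ge T-m$.

Correct the rows $i=T-m-1,\ldots,0$ in turn, using (3.3) with $k_1=T+1$. The required functionals exist for the following reasons.

- The polynomials $p_i,\ldots,p_{i+m}$ are independent modulo $V$, by Proposition 2.1 at step $i+m<T$. So $\phi$ can take arbitrary values on them while vanishing on $V$. The space $V$ contains every $p_j$ with $j\ge T+1$.
- The polynomials $p_0,\ldots,p_{T+m}$ have distinct degrees less than $N$. This provides $\psi$.

Then use the corner corrections of Lemma 3.2 to make the corner entries zero. Their functionals $\phi$ also vanish on $V$, since Proposition 2.1 at step $m$ gives $n>m$. None of these corrections changes the form on $V\times V$. We obtain a form $\widetilde B$ that extends $B_V$, realizes $\mathcal S\mathcal S'$, and has zero corner entries.

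Finally, regard $B_1$ as a form on $X_N$. It satisfies (3.1) for $k\le T$ by the definition of $\mathcal S$, and for $k>T$ because $g_k\in V$. Its corner entries vanish because $p_{P-j}\in V$ for $1\le j\le m$. All these conditions are linear in the form. By (3.4), $B_1+\delta\widetilde B$ has the required properties for small $\delta>0$. ∎

### 3.4. Periodic residual sequences

*Proof of Theorem 1.1, part 2.* The admissible forms on $X_n$ make up a nonempty open set. For large $n$, Theorem 3.3 therefore supplies one for which

$$
t=T+1\ge(m+1)n-m(2m+1)^2.
$$

Fix $n$ so large that $T>m$ and $(n+1)/t<\theta$. Then fix $L\geq 1$ so large that

$$
\frac NP=\frac{L(n+1)+J}{Lt+J}<\theta. \tag{3.6}
$$

Let $B$ be the form on $X_N$ given by Proposition 3.4. The schedule stays fixed from here on.

*The spectrum.* As $\eta\downarrow0$, exactly $N$ roots of

$$
p_P(\lambda)-\eta=\lambda^Nh(\lambda)^L-\eta
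$$

tend to zero. They are closed under conjugation. So they are the roots of a real monic polynomial $\chi_\eta$, and $\chi_\eta\to\chi_0:=\lambda^N$. Each of them satisfies

$$
|\lambda|^N=\eta\,|h(0)|^{-L}\,(1+o(1)). \tag{3.7}
$$

In $X_{\chi_\eta}$ we have $p_P=\eta\,p_0$.

*The inner product.* Identify each $X_{\chi_\eta}$ with the polynomials of degree less than $N$. Multiplication by $\lambda$ and the remainders of the $p_k$ then depend continuously on $\eta$. So does the linear map taking a form to its band and corner entries.

By Lemma 3.2 this map is onto at $\eta=0$. It therefore has a continuous right inverse for small $\eta$. Since the corner entries of $B$ vanish, there are forms $B_\eta\to B$ on $X_{\chi_\eta}$ with the same band entries as $B$ and with

$$
B_\eta(p_i,p_{P-j})=\eta\,B(p_i,p_0),\qquad 0\le i<m,\quad1\le j\le m. \tag{3.8}
$$

For small $\eta$, $B_\eta$ is admissible by continuity. Let $M_\eta$ be the associated matrix.

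*The run.* We claim that the run of $B_\eta$ is

$$
r_{aP+k}=\eta^ap_k,\qquad a\ge0,\quad0\le k<P. \tag{3.9}
$$

Assume that this holds up to index $aP+k$. The window contains $\eta^ap_i$ for $i\in I_k$. If $a\ge1$ and $k<m$, it also contains $\eta^{a-1}p_{P-j}$ for $1\le j\le m-k$.

The band entries are unchanged, so $B_\eta(g_k,p_i)=B_\eta(g_k,g_k)$ for $i\in I_k$. If $k<m$, then $0\in I_k$, and (3.8) gives

$$
B_\eta(g_k,\eta^{-1}p_{P-j})=B(g_k,p_0)=B_\eta(g_k,g_k).
$$

Thus $\eta^ag_k$ lies in the affine hull of the window and satisfies (1.3) against every vector in it. Hence $s_{aP+k}=\eta^ag_k$, and the next residual is $\eta^ap_{k+1}$. Together with $p_P=\eta p_0$, this proves (3.9).

It follows that $\rho_{AA(m)}(M_\eta)\ge\eta^{1/P}$. Now take $\eta=\frac12|h(0)|^L\varrho^N$. For small $\varrho$, (3.7) gives $0<\rho(M_\eta)\le\varrho$, and (3.6) gives

$$
\rho_{AA(m)}(M_\eta)\ge\big(\tfrac12|h(0)|^L\big)^{1/P}\varrho^{N/P}\ge\varrho^\theta .
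$$

This proves part 2. For small $\varrho$, the supremum in (1.7) now lies between $\varrho^\theta$ and $6\varrho^{1/(m+1)}/(1-c)$. Since $\theta>1/(m+1)$ was arbitrary, (1.7) follows. ∎

**Remark 3.5.** Enlarging the window can slow AA down. Let $1\le m'<m$. For the matrices just constructed, part 1 gives $\rho_{AA(m')}(M)\le6\varrho^{1/(m'+1)}/(1-c)$. So AA($m$) can need almost $(m+1)/(m'+1)$ times as many iterations per digit as AA($m'$) needs from its worst initial guess.

## 4. Examples

### 4.1. Restarted GMRES($m$)

It was pointed out in [4] that restarted GMRES($m$) lacks the accumulating factor (1.5). The first example shows that it also lacks any bound like that of Theorem 1.1. Embree [6] exhibited stagnation of restarted GMRES for a unit triangular matrix $A$. In our example, $A$ is in addition arbitrarily close to the identity.

**Example 4.1.** Let $m\ge2$ and $X=\mathbb R[z]/(z^{m+1})$. Let $M$ be multiplication by $\epsilon z$, where $\epsilon>0$. Put $\kappa=(-1)^m/2$ and $f_1=1+z+\kappa z^m$. The inverse $f_2$ of $f_1$ in $X$ also has $z^m$-coefficient $\kappa$. Using representatives of degree at most $m$, define

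$$
\ell_0(f)=\epsilon^mf(1/\epsilon),\qquad \ell_1(f)=\ell_0(f_2f).
$$

Since $\ell_0(1)=\ell_1(f_1)=\epsilon^m$, we may prescribe

$$
B(f_1,\cdot)=\kappa\ell_0,\qquad B(1,\cdot)=\kappa\ell_1.
$$

This fixes the first two rows and columns of $B$ in the basis $1,f_1,z^2,\ldots,z^m$. As $\epsilon\to0$ they converge, and the leading $2\times2$ block tends to $\kappa^2I$. Take the remaining diagonal block to be a large fixed multiple of the identity. Then $B$ tends to a positive definite form, and $\|M\|=O(\epsilon)$.

A GMRES($m$) cycle from the residual $1$ returns the shortest vector in the hyperplane $\ell_0=\epsilon^m$. This is a nonzero multiple of $f_1$. A cycle from $f_1$ returns the shortest vector in the hyperplane $\ell_1=\epsilon^m$, which is a nonzero multiple of $1$. So every two cycles multiply the residual by the same nonzero number.

Restarted GMRES($m$) thus has a positive convergence factor, although $\rho(M)=0$. By (1.5), AA terminates on this problem for every window size.

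### 4.2. The definiteness condition

The second example concerns AA($m$) started from a general window, as in Remark 2.5. In that setting the condition $\nu>0$ cannot be dropped.

**Example 4.2.** In $\mathbb R^{m+1}$, let $M_0=ew^T$ with $\|e\|=1$ and $w^Te=0$. Then $M_0^2=0$, and $\nu>0$ exactly when $\|w\|<2$. Take any $w$ with $\|w\|>2$.

The set $\{u:e^Tu=1,\ w^Tu=\|u\|^2\}$ is a sphere of positive radius in the hyperplane $e^Tu=1$. It therefore contains a basis $u_0,\ldots,u_m$ of $\mathbb R^{m+1}$. For $\eta>1$, define $r_0,\ldots,r_m$ by

$$
u_k^Tr_j=\begin{cases}1,&j\le k,\\ \eta,&j>k,\end{cases}\qquad 0\le j,k\le m.
$$

Extend both sequences by $r_{j+m+1}=\eta r_j$ and $u_{k+m+1}=u_k/\eta$. Then $u_k^Tr_j=1$ for all $j\in I_k$.

The displayed matrix has determinant $(1-\eta)^m\ne0$. So each full window is a basis, and its affine hull is the hyperplane $u_k^Tx=1$. The shortest vector in this hyperplane is $s_k=u_k/\|u_k\|^2$.

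Define $M_\eta$ by $M_\eta s_k=r_{k+1}$ for $0\le k\le m$. The same relation then holds for all $k$. Hence $(r_k)$ is the AA($m$) residual sequence for $M_\eta$ from the window $r_0,\ldots,r_m$, and it diverges.

As $\eta\downarrow1$, we have $r_j\to e$, so $M_\eta u_k\to\|u_k\|^2e=M_0u_k$ for $0\le k\le m$. Thus $\rho(M_\eta)\to0$. With a general initial window, AA($m$) can therefore diverge on iterations with bounded norm and arbitrarily small spectral radius.

## 5. Conclusion

We have shown that the memory effect of [4] determines the exponent with which the eigenvalues of $M$ control windowed Anderson acceleration. When the symmetric part of $I-M$ is definite, the convergence factor is at most $2K|\lambda_{m+1}|^{1/(m+1)}$. Restarted GMRES has no such guarantee. For every window size the exponent is optimal, already among contractions and already for the spectral radius. In the limit of small spectral radius, the worst-case cost of AA($m$) is thus $m+1$ times that of the iteration it is meant to accelerate.

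Several questions remain. We have not determined the best constant in the bound, or the best exponent in a fixed dimension. The delay of finite convergence in Theorem 3.3 is generic, but the periodic runs of Section 3.4 start from specially chosen initial guesses. We do not know whether the same asymptotic slowdown occurs on a set of initial guesses of positive measure.

## References

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. ACM, 12 (1965), pp. 547–560.

[2] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

[3] H. De Sterck and Y. He, *Linear asymptotic convergence of Anderson acceleration: fixed-point analysis*, arXiv:2109.14176, 2021.

[4] H. De Sterck, Y. He, and O. A. Krzysik, *Anderson acceleration as a Krylov method with application to asymptotic convergence analysis*, arXiv:2109.14181, 2021.

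[5] S. C. Eisenstat, H. C. Elman, and M. H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 20 (1983), pp. 345–357.

[6] M. Embree, *The tortoise and the hare restart GMRES*, SIAM Rev., 45 (2003), pp. 259–266.

[7] C. Evans, S. Pollock, L. G. Rebholz, and M. Xiao, *A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically)*, SIAM J. Numer. Anal., 58 (2020), pp. 788–810.

[8] C. Garner, G. Lerman, and T. Zhang, *Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations*, arXiv:2311.02490, 2023.

[9] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[10] O. A. Krzysik, H. De Sterck, and A. Smith, *Asymptotic convergence of restarted Anderson acceleration for certain normal linear systems*, arXiv:2312.04776, 2023.

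[11] G. Lerman and T. Zhang, *When windowed Anderson acceleration converges faster*, arXiv:2610.30073, 2026.

[12] S. Pollock and L. G. Rebholz, *Anderson acceleration for contractive and noncontractive operators*, IMA J. Numer. Anal., 41 (2021), pp. 2841–2872.

[13] T. Quartz, J. Liu, and H. De Sterck, *On the global convergence of Anderson acceleration*, arXiv:2612.02735, 2026.

[14] A. Toth and C. T. Kelley, *Convergence analysis for Anderson acceleration*, SIAM J. Numer. Anal., 53 (2015), pp. 805–819.

[15] E. Vecharynski and J. Langou, *Any admissible cycle-convergence behavior is possible for restarted GMRES at its initial cycles*, Numer. Linear Algebra Appl., 18 (2011), pp. 499–511.

[16] H. F. Walker and P. Ni, *Anderson acceleration for fixed-point iterations*, SIAM J. Numer. Anal., 49 (2011), pp. 1715–1735.
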